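\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Alternation and depth in neural LU decompositions]{Alternation and depth in the LU decomposition\\ of a neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two triangular factors are enough to approximate any matrix. Liu, Jiao, and Lim proved a nonlinear analogue, using neural networks of fixed width whose weight matrices switch between lower and upper triangular at every layer. We determine how far the number of switches can be reduced. If the $D$ layers fall into $k$ runs of matrices of the same shape, the worst-case error for Lipschitz functions of $n$ variables has exact order $(kD\log(2D/k))^{-1/n}$ for ReLU, $(kD\log^2(2D/k))^{-1/n}$ for leaky ReLU, and $D^{-2/n}$ for the absolute value. So the first two activations match the rate of dense networks only if a constant fraction of the layers switch. We also bound the depth needed to decompose a dense network of depth $d$ with $k$ runs. For a single run it is $2^{\Theta(d)}$ with ReLU. With leaky ReLU there is an approximate decomposition of depth $2^{O(\sqrt{d\log d})}$, and the exponent is optimal up to the factor $\sqrt{\log d}$.
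\end{abstract}
\maketitle

\section{Introduction}

When a structure is imposed on the weight matrices of a deep narrow neural network, two things may be lost:
\begin{enumerate}[\upshape (i)]
\item \emph{density:} the ability to approximate every continuous function;
\item \emph{efficiency:} the accuracy that a given depth can deliver.
\end{enumerate}
For triangular matrices, the following ``LU decomposition'' shows that density survives.
\begin{theorem}[Liu, Jiao, and Lim \cite{LJL}]\label{thm:ljl}
Suppose that $\sigma$ is uniformly continuous, is not a polynomial, and is continuously differentiable with nonzero derivative at some point. Then every continuous $f:\R^n\to\R^m$ is a uniform limit, on any compact set, of $\sigma$-activated networks of width $m+n+1$ whose weight matrices are alternately upper and lower triangular.
\end{theorem}
For efficiency, the benchmark is the rate of networks with unrestricted weights.
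\begin{theorem}[Yarotsky \cite{Yar}]\label{thm:yar}
ReLU networks of width $2n+10$ and depth $D$ approximate every $1$-Lipschitz function on $[0,1]^n$ with uniform error $O(D^{-2/n})$, and the exponent cannot be improved.
\end{theorem}

Theorem~\ref{thm:ljl} switches between the two shapes at every layer, whereas the LU decomposition of a matrix switches once. For density, one switch is in fact enough. The construction of Kidger and Lyons \cite{KL} has $n$ neurons that store the input, one that computes, and $m$ that accumulate the output. Listed in this order, they form a network $U\sigma L\sigma L\cdots\sigma L$. Any reason for alternating must therefore lie in efficiency, and the purpose of this article is to measure it.

Call a stretch of consecutive layers with the same triangular shape a \emph{run}. We will prove that at a large enough fixed width, networks with $D$ layers in $k$ runs approximate $1$-Lipschitz functions with worst-case error of exact order
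\[
\underbrace{\bigl(kD\log(2D/k)\bigr)^{-1/n}}_{\text{ReLU}},\qquad
\underbrace{\bigl(kD\log^2(2D/k)\bigr)^{-1/n}}_{\text{leaky ReLU}},\qquad
\underbrace{D^{-2/n}}_{\text{absolute value}},
\]
uniformly in $1\le k\le D$. The lower bounds hold at every fixed width, including $m+n+1$. For the two monotone activations, the frequency of alternation in Theorem~\ref{thm:ljl} thus cannot be reduced by more than a constant factor without losing the rate in Theorem~\ref{thm:yar}.

Theorem~\ref{thm:ljl} may also be applied to a target that is itself a dense network, say of depth $d$. We will show that a ReLU decomposition with $k$ runs then has depth $k2^{\Theta(d/k)}$ in the worst case, up to a constant factor. With leaky ReLU the exponent drops to about its square root: a single run of depth $2^{O(\sqrt{d\log d})}$ reproduces the target to within $2^{-d}$, provided that its weights are at most exponentially large. Our lower bound in this case has exponent of order $\sqrt d$, and we have not closed the gap. These differences between ReLU and leaky ReLU are absent from dense networks, where two neurons of either kind simulate one of the other. That simulation needs $2\times2$ diagonal blocks, which a triangular matrix lacks.

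Sections~\ref{sec:patterns} and \ref{sec:programs} contain the tools for the lower and upper bounds. The two main theorems are in Sections~\ref{sec:lip} and \ref{sec:net}, and Section~\ref{sec:cost} translates them into parameter counts.

\subsection{Prior works}

Four lines of work bear on ours. We know of no earlier approximation rate or decomposition bound in terms of the number of runs, but we borrow ideas from each of them.

\subsubsection*{Approximation rates:} Bit extraction, which stores many binary digits in one weight, is due to Bartlett, Maiorov, and Meir \cite{BMM} and underlies Theorem~\ref{thm:yar}. Our reduction from a Lipschitz function to a table of increments follows \cite{Yar,SYZ}, and our use of medians to remove an exceptional set follows \cite{LSYZ}. Recent work at very small width \cite{HZ} obtains $L^p$ error $O(D^{-1/n})$ with explicit control of the weights. These works do not impose triangularity.

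\subsubsection*{Lower bounds:} We count sign patterns of polynomials, either all at once as in \cite{GJ} or in stages as in \cite{BMM,BHLM}. Those bounds charge for every layer and give VC dimension $O(D^2)$ at best, whatever $k$ is. The hard example in Section~\ref{sec:net} is Telgarsky's sawtooth \cite{Tel}. The halving argument in Lemma~\ref{lem:run} is modeled on Gusfield's bound for parametric shortest paths, described in \cite{GR}.

\subsubsection*{Cascades:} Recurrent networks with a triangular recurrence matrix are called cascades. With monotone activations they are known to miss some regular languages \cite{Giles,KR}. Those results concern inputs of unbounded length and do not give rates.

\subsubsection*{Computing with occupied registers:} Our leaky ReLU constructions add a value to a register that already holds other data, and then undo the intermediate work. This idea comes from Ben-Or and Cleve \cite{BC}. A descendant of it \cite{CM} led to Williams's simulation of time $t$ in space $O(\sqrt{t\log t})$ \cite{Wil}, and our exponent $\sqrt{d\log d}$ comes from the same kind of balance between the length and the number of blocks. Those algorithms use several registers that read one another. A run forbids this, so our recursion takes place inside one real register.

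\subsection{Notations and conventions}

Throughout, $\Omega=[0,1]^n$, norms are Euclidean, logarithms are to base two, and $z_+=\max(z,0)$. The activation is
\[
\sigma(z)=\max(z,\alpha z),\qquad -1\le\alpha<1.
\]
It is ReLU for $\alpha=0$, leaky ReLU for $\alpha>0$, and the absolute value for $\alpha=-1$. A network $\nu:\R^n\to\R^m$ of \emph{width} $w$ and \emph{depth} $D$ is
\[
\nu(x)=A_{D+1}\sigma_DA_D\cdots\sigma_1A_1x+b_{D+1},\qquad \sigma_t(y)=\sigma(y+b_t),\quad b_1,\dots,b_D\in\R^w.
\]
A possibly rectangular matrix $(a_{ij})$ is lower triangular if $a_{ij}=0$ for $i<j$, and upper triangular if $a_{ij}=0$ for $i>j$. Fix $w\ge m+n$; narrower networks may be padded with zeros. Let $\cN(D,k)$ be the set of networks of width $w$ whose layers $1,\dots,D$ can be divided into at most $k$ runs, with $A_{D+1}$ upper triangular. The lower bounds will not use the shape of $A_{D+1}$.

Constants implied by $O$, $\gtrsim$, and $\asymp$ depend only on $m$, $n$, $\alpha$, and the widths. For $t\ge1$ we write
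\[
\lambda(t)=\begin{cases}\log 2t&\text{if }\alpha=0,\\ \log^2 2t&\text{if }\alpha>0,\\ t&\text{if }\alpha<0.\end{cases}
\]

The \emph{pattern} of a network at an input records which preactivations are positive. To \emph{freeze} a pattern is to replace $\sigma$ by multiplication by $1$ at the neurons declared positive, and by $\alpha$ at the others. By induction on the layers, a pattern is the true one at $x$ exactly when it agrees with the signs of its own frozen preactivations. In particular, the inputs with a given pattern form a convex set on which the network is affine.

We will use Warren's bound in the form of \cite[Corollary~2.1]{GJ}: $s\ge p$ polynomials of degree at most $\Delta\ge1$ on $\R^p$ have at most $(8e\Delta s/p)^p$ sign vectors in $\{-1,0,1\}^s$. Listing each polynomial $p$ times, we obtain for every $s\ge1$ the bound
\begin{equation}\label{eq:warren}
(22\Delta s)^p.
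\end{equation}

\section{Approximation by triangular neural networks with few runs}

\subsection{Counting patterns}\label{sec:patterns}

Within a run, each neuron obeys a scalar recursion driven by the neurons before it. For monotone $\sigma$, a few rounds of sign tests reveal the whole history of this recursion.

\begin{lemma}[Patterns of a run]\label{lem:run}
Let $\alpha\ge0$. Consider a run of $\ell$ layers together with $M$ inputs to it. Suppose that the weights, biases, and input entries are polynomials of degree at most $\Delta\ge 1$ in $\theta\in\R^p$. As $\theta$ ranges over the points where all diagonal weights are nonzero, the $M$ patterns jointly take at most
\[
(88M\Delta\ell^3)^{pw\rho}
\]
values, where $\rho=1$ if $\alpha=0$ and $\rho=1+\lceil\log\ell\rceil$ if $\alpha>0$.
\end{lemma}
\begin{proof}
We treat the $w$ neurons one at a time, in increasing order for a lower triangular run and decreasing order for an upper triangular one. Suppose that the patterns of the preceding neurons are fixed, in all layers and at all inputs. At each input, the current neuron then satisfies
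\begin{equation}\label{eq:chain}
y_0=0,\qquad z_t=a_ty_{t-1}+u_t,\qquad y_t=\sigma(z_t)\qquad(1\le t\le\ell),
\end{equation}
where $a_t\ne0$ and $u_t$ are known polynomials in $\theta$. Here $a_1=1$, and $u_1$ is the whole first preactivation.

We will find the signs of all $z_t$ in $\rho$ rounds. Each round tests the signs of the $a_t$ and of one polynomial for each input and each pair $0\le s<t\le\ell$. This polynomial is the value of $z_t$ obtained by starting from $y_s=0$ and freezing the slopes in a way determined by earlier rounds. A round thus tests at most $2M\ell^2$ polynomials of degree at most $2\ell\Delta$. By \eqref{eq:warren} it has at most $(88M\Delta\ell^3)^p$ outcomes, which gives the lemma.

If $\alpha=0$, freeze all slopes to $1$. The true $z_t$ equals the polynomial for $(s,t)$, where $s<t$ is the last time with $z_s\le0$, or $s=0$ if there is none. So one round determines the signs of $z_1,z_2,\dots$ in turn.

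If $\alpha>0$, let $e(s,t)$ be the sign of $z_t$ when \eqref{eq:chain} is started from $y_s=0$. We want the signs $e(0,t)$. The first round gives $e(s,s+1)=\sgn u_{s+1}$. Suppose that $e(s,t)$ is known whenever $t-s\le r$. Take a pair with $r<t-s\le2r$ and put $q=s+r$. The slopes along the orbit from $y_s=0$ are known up to time $q$, so its value $y_q$ is a known polynomial $Y$.

The map $F:y_q\mapsto z_t$ is a monotone bijection of $\R$; let $\xi$ be its zero. For $q<j<t$, the map $z_j\mapsto z_t$ is also a monotone bijection, and its value at $0$ has sign $e(j,t)$. Hence along the orbit of $y_q=\xi$,
\[
\sgn z_j=-\sgn(a_{j+1}\cdots a_t)\,e(j,t),
\]
and the right side is known because $t-j<r$. Freezing the slopes of this orbit gives a known affine map $\Lambda$. Both $F$ and $\Lambda$ vanish at $\xi$, and they are strictly monotone in the same direction. Therefore $e(s,t)=\sgn F(Y)=\sgn\Lambda(Y)$, which is a test of the permitted form. Each round doubles $r$, so $\rho$ rounds suffice.
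\end{proof}

Taking $\theta$ to be the input and $M=\Delta=1$, we see that for $\alpha\ge0$ and fixed weights with nonzero diagonal,
\begin{equation}\label{eq:few}
\text{a run of at most $\ell$ layers has at most $2^{O(\lambda(\ell))}$ patterns.}
\end{equation}
By cutting long runs, we may always divide a network in $\cN(D,k)$ into at most $2k$ runs of length at most $\lceil D/k\rceil$.

Applying Lemma~\ref{lem:run} to one run after another costs a factor $\log D$ per run. This is too much when the runs are short, so that case needs a second argument.

\begin{lemma}[Capacity of $k$ runs]\label{lem:vc}
Let $1\le k\le D$. Suppose that on some $M$ points, the first coordinates of the networks in $\cN(D,k)$ realize every sign vector in $\{-1,1\}^M$. Then $M=O(kD\lambda(D/k))$.
\end{lemma}
\begin{proof}
Let $\theta\in\R^p$, $p=O(D)$, list the weights and biases. Consider first the networks whose patterns at the $M$ points all belong to a given list of $P$ patterns. Their output signs are determined by the signs of the frozen preactivations and frozen outputs of these patterns. By \eqref{eq:warren}, they realize at most
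\begin{equation}\label{eq:list}
\bigl(22(D+1)(wD+1)MP\bigr)^p
\end{equation}
sign vectors. With $P=2^{wD}$ this gives $M=O(D(D+\log M))$, and so $M=O(D^2)$, even for dense networks. This settles $\alpha<0$, and shows that $\log M=O(\log 2D)$ in all cases.

Now let $\alpha\ge0$ and $\ell=\lceil D/k\rceil$. Strict signs survive small perturbations, so we may assume that all diagonal weights are nonzero. At the cost of a factor $4^D$ in the count, fix a division into at most $2k$ runs of length at most $\ell$, together with their shapes.

Suppose that $k\le\sqrt D$. Once the patterns of the earlier runs are fixed, the inputs to the next run are polynomials in $\theta$ of degree at most $D$. Applying Lemma~\ref{lem:run} to each run and \eqref{eq:warren} to the outputs, we get
\[
2^M\le4^D(88MD^4)^{p(2kw\rho+1)},
\]
with $\rho$ the value for length $\ell$. Hence $M=O(kD\rho\log2D)$. Since $\ell\ge\sqrt D$, we have $\rho\log2D=O(\lambda(\ell))$, as required.

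Suppose that $k>\sqrt D$. Call the set of patterns that a run takes over all possible inputs its \emph{repertoire}. It depends only on the $O(\ell)$ parameters of that run, and we claim that only $2^{O(\ell^2)}$ repertoires occur. A given pattern is in the repertoire exactly when a system of at most $w\ell$ affine inequalities, strict or weak, has a solution. There are at most $w$ unknowns, and the coefficients are polynomials of degree at most $\ell$ in the parameters.

A step of Fourier--Motzkin elimination reads the signs of the coefficients $c_i$ of one unknown in the forms $z_i$. Up to sign, each new form is either some $c_iz_j-c_jz_i$ or some $z_i$ with that unknown deleted. Since there are at most $w$ steps, solvability is decided by the signs of a fixed family of $(2\ell)^{O(1)}$ polynomials of degree $O(\ell)$. Applying \eqref{eq:warren} to the union of these families over all $2^{w\ell}$ patterns proves the claim.

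Once all repertoires are fixed, \eqref{eq:few} allows us to use \eqref{eq:list} with $P=2^{O(k\lambda(\ell))}$. Thus
\[
M\le 2D+O(k\ell^2)+O\bigl(D(k\lambda(\ell)+\log2D)\bigr).
\]
As $k>\sqrt D$, we have $k\ell^2\le4kD$ and $\log2D=O(k)$, and the result follows.
\end{proof}

\subsection{Programs and shears}\label{sec:programs}

We describe networks as \emph{programs} on registers $y_1,\dots,y_w$. The registers start at $(x,0)$, and the last $m$ of them hold the output. An \emph{instruction} replaces one register $y_j$ by $z$ or by $\sigma(z)$, where $z$ is an affine function of the registers. It must be either \emph{forward}, with $z$ involving only $y_1,\dots,y_j$, or \emph{backward}, with $z$ involving only $y_j,\dots,y_w$. An instruction that is both counts as forward.

Since $\sigma(y+C)=y+C$ for $y\ge-C$, a layer can pass on any bounded value up to a constant, which the next bias removes. Each instruction is therefore one triangular layer. With input matrix $[I_n,0]^{\mathsf T}$ and output matrix $[0,I_m]$, a program of length $T$ with $r$ backward instructions agrees on $\Omega$ with a network in $\cN(D,2r+1)$, for any $D>T$.

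A continuous piecewise linear $\phi:\R\to\R$ with $K\ge1$ breakpoints has the form $\phi(z)=a+bz+\sum_{i=1}^Kc_i\sigma(z-\xi_i)$. So $O(K)$ forward instructions add $\phi(z)$ to a register $y$, provided that a scratch register comes after those involved in $z$ and before $y$. We call this a \emph{lookup}. Lookups also evaluate a step function with $K$ jumps on any compact set that avoids the jumps. On a finite set this proviso is harmless, since we may move the jumps slightly.

The next lemma allows us to ignore inputs near finitely many hyperplanes.

\begin{lemma}[Removing an exceptional set]\label{lem:median}
Let $f:\R^n\to\R^m$ be continuous with $\lVert f\rVert\le V$ on $[0,2]^n$, let $H$ be a finite union of hyperplanes, and let $\varepsilon>0$. Suppose that for each $i$ and each compact $G\subseteq[0,2]^n\setminus H$, some program computes $f_i$ to within $\varepsilon$ on $G$. Suppose that it has length at most $T$, has at most $r$ backward instructions, and modifies only a fixed number $s$ of registers following the input. Then a program on $m+n+s+3$ registers approximates $f$ to within $3\sqrt m\,\varepsilon$ on all of $\Omega$. It has length $O(T+\log(2+V/\varepsilon))$ and $O(r)$ backward instructions.
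\end{lemma}
\begin{proof}
Choose $\zeta_1,\dots,\zeta_{2n+1}\in(0,1)^n$ so small that $\lVert f(x+\zeta_j)-f(x)\rVert\le\varepsilon$ on $\Omega$. Any $n+1$ normal vectors are linearly dependent, so for a generic choice no $n+1$ of the sets $H-\zeta_j$ have a common point. By compactness there is a $\delta>0$ such that, for each $x\in\Omega$, at least $n+1$ of the points $x+\zeta_j$ lie in
\[
G=\{x'\in[0,2]^n:\operatorname{dist}(x',H)\ge\delta\}.
\]
Let $g_j$ be the result of the given program at $x+\zeta_j$, truncated to $[-V,V]$ by a lookup. The median $\max_{|J|=n+1}\min_{j\in J}g_j$ is within $2\varepsilon$ of $f_i(x)$. We use two registers for the truncation, one for the running minimum, and the $i$th output register for the running maximum, recomputing $g_j$ whenever it is needed.

It remains to perform $O(1)$ operations $\max(y,g)=g+(y-g)_+$ and $\min(y,g)=g-(g-y)_+$ in place. The map $z\mapsto\sigma(z+C/2)-C/2$ fixes every $z\ge0$ and sends $[-C,0]$ into $[-\beta C,0]$, where $\beta=(1+\alpha_+)/2<1$. Applying it with $C,\beta C,\beta^2C,\dots$ approximates $z_+$ on $[-C,\infty)$ with geometrically decreasing error. So $O(\log(2+V/\varepsilon))$ instructions keep the total additional error below $\varepsilon$.
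\end{proof}

For the rest of this subsection let $\alpha>0$, so that $\sigma$ is invertible. Let $u$ denote some registers whose joint value lies in a compact set $G$, and let $y$ be a later register. A \emph{move} is one of the maps
\[
y\mapsto ay+z(u),\qquad y\mapsto\xi-\sigma(\xi-y),\qquad y\mapsto\xi+\sigma(y-\xi)/\alpha,
\]
where $a\ne0$ and $z$ is affine. The last two are the identity to the left of $\xi$, and have slopes $\alpha$ and $1/\alpha$ to its right. A move takes at most two forward instructions, and its inverse is a move.

A \emph{staircase} is a continuous map with slope $\alpha$ or $1/\alpha$ on each of $K$ disjoint bounded intervals, and slope $1$ elsewhere. It takes $2K+1$ moves. A small jump of either sign can be replaced by one short interval of this kind, which gives the following fact.
\begin{itemize}
\item[$(*)$] If $\chi$ is a step function with $K$ jumps and $Y$ is a compact set avoiding them, then for all small $|\eta|$, the map $y\mapsto y+\eta\chi(y)$ takes $2K+1$ moves on $Y$.
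\end{itemize}

For a continuous $g:G\to\R$, we write $\cost g\le T$ if, for all $c\in\R$ and $R>0$, some sequence of at most $T$ moves performs the \emph{shear}
\[
y\mapsto y+cg(u)\qquad(u\in G,\ |y|\le R).
\]
Affine functions have cost at most $1$, and the cost of a linear combination is at most the sum of the costs.

\begin{lemma}[Shearing by a step function]\label{lem:step}
If $\chi$ is a step function with $K\ge1$ jumps, none of them in $g(G)$, then $\cost(\chi\circ g)\le2\cost g+O(K)$.
\end{lemma}
\begin{proof}
For small $\varepsilon>0$ and $|y|\le R$, the point $\varepsilon y+g(u)$ lies on the same step as $g(u)$, at a distance from the jumps that is bounded below. Using $(*)$ in the middle, we perform
\[
y\mapsto\varepsilon y\mapsto\varepsilon y+g\mapsto\varepsilon y+g+\varepsilon c\chi(g)\mapsto\varepsilon y+\varepsilon c\chi(g)\mapsto y+c\chi(g).\qedhere
\]
\end{proof}

\subsection{Fixed width, Lipschitz target}\label{sec:lip}

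We first show that a run of length $\ell$ can read about $\lambda(\ell)$ digits of a real number. For $\alpha\ge0$, let $\omega=1/2$ and $\tau(u)=2u\bmod1$. For $\alpha<0$, let
\[
\omega=\frac1{1-\alpha},\qquad\tau(u)=1-\frac{\sigma(u-\omega)}{1-\omega}.
\]
In both cases $\tau(u)=u/\omega$ on $(0,\omega)$, and $\tau$ maps each of $(0,\omega)$ and $(\omega,1)$ onto $(0,1)$. The $t$th \emph{digit} of $u$ is $1$ if $\tau^{t-1}(u)\ge\omega$, and $0$ otherwise. Every binary word of length $W$ thus occurs as the first $W$ digits of some $u$ with $u,\tau(u),\dots,\tau^W(u)\in(0,1)$. Multiplication by $\omega$ inserts a zero in front of the digits.

\begin{lemma}[Digits read by one run]\label{lem:digits}
For every integer $\ell\ge8$ there is an integer $h\asymp\lambda(\ell)$, $1\le h\le\ell$, with the following property. Let $u,y,s$ be registers in this order, with scratch registers between them, and let $u$ range over a finite subset of $(0,1)$. Then $O(\ell)$ forward instructions set $y=\tau^h(u)$ and add the sum of the first $h$ digits of $u$ to $s$.
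\end{lemma}
\begin{proof}
If $\alpha<0$, take $h=\ell$. Copy $u$ to $y$ and apply $\tau$ in place $h$ times, each time first adding the leading digit to $s$ by a lookup.

If $\alpha=0$, take $h=\lfloor\log\ell\rfloor$. Both $2^hu-\tau^h(u)$ and the digit sum are step functions of $u$ with at most $\ell$ jumps, so two lookups suffice.

If $\alpha>0$, take $t=\lfloor\frac13\log\ell\rfloor$ and $h=t^2$. The functions $g_j=\tau^{tj}$ satisfy $g_{j+1}=2^tg_j-\lfloor2^tg_j\rfloor$. By Lemma~\ref{lem:step}, $\cost g_{j+1}\le3\cost g_j+O(2^t)$, and so $\cost g_j=O(3^j2^t)$. For $j=0,\dots,t$, reset $y$ to zero and shear it by $g_j$. When $j<t$, add the first $t$ digits of $y$ to $s$ by a lookup. The total length is $O(6^t)=O(\ell)$.
\end{proof}

\begin{theorem}[Alternation and depth I]\label{thm:rate}
Let
\[
E(D,k)=\sup_f\;\inf_{\nu\in\cN(D,k)}\;\sup_{x\in\Omega}\;\lVert f(x)-\nu(x)\rVert,
\]
where $f$ ranges over the $1$-Lipschitz maps $\R^n\to\R^m$. If $w\ge m+n+17$, then
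\[
E(D,k)\asymp\bigl(kD\,\lambda(D/k)\bigr)^{-1/n}\qquad(1\le k\le D).
\]
The lower bound holds at every fixed width.
\end{theorem}
\begin{proof}
Any assignment of the values $\pm1/(2N)$ to the grid $\{0,1/N,\dots,1\}^n$ extends to a $1$-Lipschitz function. So if $E(D,k)<1/(2N)$, every sign vector on this grid is realized, and $(N+1)^n=O(kD\lambda(D/k))$ by Lemma~\ref{lem:vc}. This proves the lower bound.

For the upper bound we may assume that $D$ is large, since a constant network has error at most $\sqrt n$. We may also assume that $f(0)=0$. In view of Lemma~\ref{lem:median}, we treat one coordinate, still denoted $f$. Let $\kappa\ge1$ and $\ell\ge8$ be integers with $\kappa\ell$ large, to be chosen later. Take $h$ from Lemma~\ref{lem:digits}, put
\[
J=\kappa\ell,\qquad W=\kappa h\le J,
\]
and let $N$ be the largest integer with $(n+1)(2N)^n\le JW$.

\emph{The table.} Give each $a\in\{0,\dots,2N-1\}^n$ the index
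\[
i(a)=a_1+(n+1)\sum_{c=2}^n(2N)^{c-1}a_c<JW.
\]
If $a$ and $a'$ differ in a coordinate other than the first, their indices differ by at least $2nN$. Hence $|i(a)-i(a')|\ge\lVert a-a'\rVert$ in all cases, and $F(i(a))=Nf(a/N)$ extends to a $1$-Lipschitz function $F$ on $\mathbb Z$. Set $S_0=0$, and let $S_{i+1}=S_i+2\beta_i-1$, where $\beta_i=1$ if $F(i+1)\ge S_i$ and $\beta_i=0$ otherwise. By induction $|S_i-F(i)|\le1$. So for $a=\lfloor Nx\rfloor$,
\[
|f(x)-S_{i(a)}/N|\le(1+\sqrt n)/N.
\]
For $0\le j<J$, choose $z_j$ as above with first $W$ digits $\beta_{jW},\dots,\beta_{jW+W-1}$. If $i=jW+r$ with $0\le r<W$, then
\begin{equation}\label{eq:walk}
S_i=S_{jW}-r+2\cdot\bigl(\text{sum of the first $W$ digits of }\omega^{W-r}z_j\bigr).
\end{equation}

\emph{The program.} Let $H$ be the union of the hyperplanes $Nx_c\in\{0,\dots,2N\}$, and let $x$ lie in a compact subset of $[0,2]^n\setminus H$. We use seven registers $y_1,y_2,y_3,y_4,u,y,s$ after the input, each preceded by a scratch register. Each of the following steps takes $O(1)$ lookups with $O(J)$ breakpoints, since $2N\le J^2$.
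\begin{enumerate}[\upshape (a)]
\item For each $c$ in turn, set $y_1=\lfloor Nx_c/J\rfloor$ and add the appropriate multiple of $a_c=Jy_1+\lfloor Nx_c-Jy_1\rfloor$ to $y_2$. This gives $y_2=i(a)$, which takes finitely many values.
\item Set $y_3=j=\lfloor y_2/W\rfloor$, so that $r=y_2-Wy_3$.
\item Set $y_4=2j+\omega^{W-r}$.
\item Set $u=\omega^{W-r}z_j$, by applying to $y_4$ a function with $\phi(2j+t)=tz_j$ for $0\le t\le1$ and all $j$.
\end{enumerate}
Now apply Lemma~\ref{lem:digits} $\kappa$ times, with the backward instruction $u\leftarrow y$ between consecutive applications. This puts the digit sum of \eqref{eq:walk} in $s$, and one more lookup turns it into $S_i/N$. The program has length $O(\kappa\ell)$ and $\kappa-1$ backward instructions.

\emph{The parameters.} By Lemma~\ref{lem:median}, there is a constant integer $C$ such that some network of width $m+n+17$ in $\cN(C\kappa\ell,1+C(\kappa-1))$ has error
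\[
O(1/N)=O\bigl((\kappa^2\ell\lambda(\ell))^{-1/n}\bigr).
\]
Take $\kappa=\lceil k/(16C)\rceil$ and $\ell=\lfloor D/(C\kappa)\rfloor$. Then $\ell\ge8$ for large $D$, the network lies in $\cN(D,k)$, and $\kappa\asymp k$ and $\ell\asymp D/k$. This gives the upper bound.
\end{proof}

\subsection{Fixed width, neural network target}\label{sec:net}

Lemma~\ref{lem:step} applies a function of one variable. The next lemma applies a whole block of dense layers, and still modifies only one register. The register moves to an address that encodes the pattern of the block, while its old contents are carried along as a tiny offset.

\begin{lemma}[Shearing by dense layers]\label{lem:block}
Let $\alpha>0$, and let each coordinate of $g:G\to\R^v$ have cost at most $T$. Let $\Phi:\R^v\to\R^v$ be a composition of $B$ ReLU layers of width $v$, with real biases and integer weights of absolute value at most $2^q$, $q\ge1$. If no preactivation of $\Phi$ vanishes anywhere on $g(G)$, then each coordinate of $\Phi\circ g$ has cost
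\[
O\bigl(qB^2(T+2^{vB})\bigr).
\]
\end{lemma}
\begin{proof}
Put $K=2^{vB}$. An \emph{address} is a function $I$ from $G$ to a set $\Xi\subset\R$ of at most $K$ points. For each address, fix $r>0$ so that the intervals $[\xi-3r,\xi+3r]$, $\xi\in\Xi$, are disjoint.

\emph{Using an address.} Suppose that
\begin{equation}\label{eq:form}
z(u)=c_0(I(u))+\sum_{j=1}^vc_j(I(u))\,g_j(u),
\end{equation}
where $c_0$ is real-valued and $c_1,\dots,c_v$ take integer values of size $2^{O(qB)}$. We claim that for all small $|\eta|$, some $O(qB(T+K))$ moves add $\eta z(u)$ to $y$ whenever $|y-I(u)|\le r$.

Binary expansion writes the sum in \eqref{eq:form} as $O(qB)$ terms $\pm2^e\mathbf 1_S(I)g_j$ with $S\subseteq\Xi$. For one such term, let $\psi$ be a staircase with slope $\alpha$ on $[\xi-3r,\xi+3r]$ for $\xi\in S$, and slope $1$ elsewhere. If $|y-I(u)|\le2r$ and $|\mu|$ is small, then
\[
\psi^{-1}\bigl(\psi(y)+\mu g_j\bigr)-\mu g_j=y+\mu(\alpha^{-1}-1)\mathbf 1_S(I)g_j.
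\]
The left side takes $2T+O(K)$ moves. The term $\eta c_0(I)$ is added by $(*)$. For small $|\eta|$, the register stays within $2r$ of $I(u)$ as the terms are added one by one. This proves the claim.

\emph{Building an address.} Number the $vB$ neurons layer by layer. We construct addresses $I_0=0,I_1,\dots,I_{vB}$ such that $I_t$ takes at most $2^t$ values and determines the pattern of the first $t$ neurons. With them we construct numbers $r_t>0$ and sequences of moves $P_t$ that send $y$ to $y+I_t(u)$ for $|y|\le r_t$. The sequence $P_0$ is empty.

Given $I=I_t$, let $z$ be the preactivation of neuron $t+1$. Freezing the earlier neurons shows that it has the form \eqref{eq:form}, with $|c_j|\le(v2^q)^B$ for $j\ge1$. Choose $\delta>0$ so small that the claim applies to $\pm\delta$ and $|\delta z|\le r/4$ on $G$. Put
\[
\gamma=\min_G|\delta z|>0,\qquad r_{t+1}=\min(r_t,\gamma/2).
\]
Starting from $|y|\le r_{t+1}$, apply $P_t$ and add $\delta z$. The offset from $I_t$ is now $y+\delta z$. It has the sign of $z$, and its absolute value lies in $[\gamma/2,r/2]$. Next apply $(*)$ to the indicator function of $\bigcup_{\xi\in\Xi}(\xi,\xi+r)$, with a small $\eta\in(0,r/2)$. This adds $\eta$ exactly when $z>0$. The offset is still at most $r$ in absolute value, so the claim lets us subtract $\delta z$ again. The register now holds $y+I_{t+1}$, where
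\[
I_{t+1}=I_t+\eta\mathbf 1_{z>0}.
\]
Since $0<\eta<r$, this address determines both $I_t$ and the sign of $z$. This completes the induction. The final sequence $P=P_{vB}$ has $O(qB^2(T+K))$ moves.

\emph{The shear.} Each coordinate $z$ of $\Phi\circ g$ has the form \eqref{eq:form} with $I=I_{vB}$. Given $c$ and $R$, take $\varepsilon>0$ small and perform
\[
y\longmapsto\varepsilon y\overset{P}{\longmapsto}I+\varepsilon y\longmapsto I+\varepsilon(y+cz)\overset{P^{-1}}{\longmapsto}\varepsilon(y+cz)\longmapsto y+cz.\qedhere
\]
\end{proof}

\begin{theorem}[Alternation and depth II]\label{thm:decomp}
Let $v\ge\max(n,2)$ and $w\ge m+n+2v+4$. For $d\ge2$, consider the dense ReLU networks $\varphi:\R^n\to\R^m$ of width $v$ and depth $d$ whose weights and biases have absolute value at most $2^d$. Let $D(d,k)$ be the least $D$ such that every such $\varphi$ is within $2^{-d}$, uniformly on $\Omega$, of a network in $\cN(D,k)$. There are constants $c,C>0$ such that for $1\le k\le d$,
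\begin{enumerate}[\upshape (i)]
\item if $\alpha=0$, then $\;ck\,2^{cd/k}\le D(d,k)\le k\,2^{Cd/k}$;
\item if $\alpha>0$, then $\;ck\,2^{c\sqrt{d/k}}\le D(d,k)\le d^{\,C}\,2^{C\sqrt{(d/k)\log d}}$.
\end{enumerate}
The lower bounds hold at every fixed width, even if the error is relaxed to $1/4$. The upper bound in (i) holds with zero error and for arbitrary weights.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Let the first coordinate of $\varphi$ be the $d$-fold iterate of $z\mapsto2z_+-4(z-\frac12)_+$, applied to $x_1$. It takes the values $0$ and $1$ alternately at the $2^d+1$ points $(i2^{-d},0,\dots,0)$. Suppose that $\nu\in\cN(D,k)$ has error at most $1/4$. After a small perturbation, its diagonal weights are nonzero and its error is less than $1/2$.

If three of these points had the same pattern, then by convexity three consecutive ones would, and $\nu$ would be affine along them. This is impossible, so $\nu$ has at least $2^{d-1}$ patterns. The trivial bound $2^{wD}$ gives $k\le d=O(D)$, whence $\lceil D/k\rceil=O(D/k)$. Applying \eqref{eq:few} to at most $2k$ runs gives $d=O(k\lambda(\lceil D/k\rceil))$. Solving for $D$ yields both lower bounds.

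\emph{Layout of the upper bounds.} Divide the layers of $\varphi$ into $\kappa$ segments of at most $\ell=\lceil d/\kappa\rceil$ layers. Place two banks $u,u'$ of $v$ registers after the input, and copy $x$, padded with zeros, to $u$. We evaluate each segment from $u$ into $u'$ by forward instructions. Between segments we copy $u'$ to $u$, and at the end we apply the output map. This takes $O(\kappa-1)$ backward instructions, also after Lemma~\ref{lem:median} is applied. So we may choose $\kappa\asymp k$ with $1\le\kappa\le k$ and have at most $k$ runs.

\emph{Upper bound in} (i). Let $z(u)$ be one output coordinate of a segment. For each pattern $P$ of the segment, let $z_P(u)$ be the frozen value of this coordinate. Let $e_P(u)$ be the sum, over all neurons, of $(-a)_+$ if $P$ declares the neuron positive and $a_+$ otherwise, where $a$ is its frozen preactivation. Each summand is the amount by which the frozen output of the neuron differs from $a_+$. The layers are Lipschitz maps, so $|z_P-z|\le\Gamma e_P$ for some $\Gamma$ depending on the weights. Since $e_P=0$ for the true pattern,
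\[
z=\max_P\,(z_P-\Gamma e_P).
\]
Each of these at most $2^{v\ell}$ terms takes $O(\ell)$ instructions, using two registers placed between the banks. With $\alpha=0$, the running maximum is updated exactly and in place. The total length is $O(\kappa\ell2^{v\ell})\le k2^{Cd/k}$.

\emph{Upper bound in} (ii). Put $\varepsilon=2^{-d}/(3\sqrt m)$. On $[0,2]^n$, both the values of $\varphi$ and its Lipschitz constant with respect to the parameters are at most $2^{O(d^2)}$. So for some $q=O(d^2)$, rounding the weights to multiples of $2^{-q}$ changes $\varphi$ by at most $\varepsilon/2$. Next perturb the biases, layer by layer, so that no preactivation vanishes on an open set. Only finitely many values of each bias must be avoided, so this can be done with a further error of at most $\varepsilon/2$. All zeros of preactivations now lie in a finite union $H$ of hyperplanes. Finally, multiply the values in layer $t$ by $2^{qt}$ and compensate in the output map. By homogeneity the function is unchanged, and the hidden weights become integers of size $2^{O(d^2)}$.

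Let $x$ range over a compact subset of $[0,2]^n\setminus H$, and let $G$ be the resulting set of inputs to a segment. Cut the segment into $\lceil\ell/B\rceil$ or fewer blocks of at most $B$ layers, where
\[
B=\bigl\lceil\sqrt{(d/k)\log d}\,\bigr\rceil.
\]
Let $T_j$ be the largest cost of a coordinate after $j$ blocks. Then $T_0\le1$, and Lemma~\ref{lem:block} gives $T_{j+1}\le d^{O(1)}(T_j+2^{vB})$. Each output coordinate of the segment therefore has cost at most
\[
d^{O(1+\ell/B)}\,2^{vB}=d^{O(1)}\,2^{O(\sqrt{(d/k)\log d})}.
\]
We compute it by resetting its register in $u'$ to zero and shearing. One further register holds the desired coordinate of the output map. Lemma~\ref{lem:median}, with $s=2v+1$ and $V=2^{O(d^2)}$, completes the proof.
\end{proof}

\begin{corollary}[Number of runs needed]\label{cor:runs}
At the widths in Theorems~\ref{thm:rate} and \ref{thm:decomp}, with $k$ depending on $D$ or $d$ respectively:
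\begin{enumerate}[\upshape (i)]
\item for $\alpha\ge0$, we have $E(D,k)=O(D^{-2/n})$ if and only if $k\gtrsim D$;
\item for $\alpha=0$, the depth $D(d,k)$ is polynomial in $d$ if and only if $k\gtrsim d/\log d$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:rate}, the first property means that $\lambda(D/k)\gtrsim D/k$, which holds exactly when $D/k$ is bounded. By Theorem~\ref{thm:decomp}(i), the second means that $d/k=O(\log d)$.
\end{proof}

\section{Parameter cost analysis}\label{sec:cost}

At fixed width, both the number of parameters and the number of operations in a forward pass are proportional to the depth. To guarantee error $\varepsilon$ on $1$-Lipschitz functions, a dense network needs depth of order $\varepsilon^{-n/2}$. By Theorem~\ref{thm:rate}, a triangular network that switches freely needs the same order. With a bounded number of runs, the order becomes
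\[
\frac{\varepsilon^{-n}}{\log(1/\varepsilon)}\quad\text{for ReLU},\qquad
\frac{\varepsilon^{-n}}{\log^2(1/\varepsilon)}\quad\text{for leaky ReLU},
\]
while it remains $\varepsilon^{-n/2}$ for the absolute value. A triangular layer has about half the weights of a dense one, whichever shape it takes. Nevertheless, the order in which the shapes appear can nearly square the total number of weights required.

These counts treat a real weight as one parameter. Our constructions use very large and very precise weights, and we make no claim that training would find them. The lower bounds apply however the weights are obtained.

\section{Conclusion}

The alternation in the neural LU decomposition of \cite{LJL} is unnecessary for density, but for ReLU and leaky ReLU it is optimal up to a constant factor for efficiency. Several questions remain. Is the exponent for a single leaky ReLU run in Theorem~\ref{thm:decomp} of order $\sqrt d$, of order $\sqrt{d\log d}$, or in between? Does the upper bound in Theorem~\ref{thm:rate} already hold at width $m+n+1$? What replaces $\lambda$ for a smooth monotone activation such as the hyperbolic tangent?

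\end{document}
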